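# Sharp Horizon-Free Approximation of Euclidean by Imprecise Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the state space of a Euclidean Markov decision process yields a finite imprecise process, and with it lower and upper bounds on the optimal cost. Without stability assumptions, the known guarantees on the gap between these bounds deteriorate with the time horizon, which for undiscounted problems can be exponential in the inverse noise level. We show that for Gaussian noise the horizon plays no role. Suppose that the state space has dimension $K\ge2$ and radius $D$, that the noise has standard deviation $r$, and that the drift varies by at most $\omega$ within a region. Then the relative gap is $O_K((D/r)^K\omega/r)$ whenever this quantity is small. This holds for every measurable drift and simultaneously for all finite and infinite horizons, and it is optimal up to a factor depending only on $K$. A polynomial bound also holds for all log-Lipschitz transition kernels. As an application we determine, up to a logarithm, the number of simulated transitions needed to learn a near-optimal strategy when the drift is unknown and piecewise Lipschitz.

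## 1 Introduction

Euclidean Markov decision processes (EMDPs) model control under uncertainty on continuous state spaces. Jaeger, Bacci, Bacci, Larsen and Jensen [8] approximate an EMDP by an imprecise MDP (IMDP) whose states are the regions of a finite partition. At each step an adversary decides from which point of the current region the transition is taken. A cooperative adversary gives a lower bound on the optimal cost, and a hostile one gives an upper bound. It is proved in [8] that for a fixed horizon these bounds converge under refinement, and it is conjectured that they also converge for the total cost. To use the bounds for synthesis, or for validating a learned strategy, one must also know how fine the partition has to be.

As an example, consider a vehicle in $[-1,1]^2$. In state $s$, action $a$ aims at a point $f(s,a)\in[-\frac12,\frac12]^2$, which is missed by a Gaussian error of standard deviation $r$. The run ends in success in the strip $x_1\ge0.9$, and in failure when the vehicle leaves the square. We want to minimize the probability of failure. Each step ends the run with probability at most $4e^{-0.08/r^2}$, so the adversary typically acts $e^{\Omega(1/r^2)}$ times. An analysis that adds up one-step errors therefore requires regions of diameter $e^{-\Omega(1/r^2)}$.

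We show that for Lipschitz $f$ a diameter of order $\varepsilon r^3$ suffices. The resulting bounds differ by a *factor* of at most $1+\varepsilon$, however small the failure probability is. Our contributions are the following.

- We give a comparison principle for the lower and upper bounds of an IMDP that is uniform in the horizon (Proposition 1). It yields polynomial guarantees for all log-Lipschitz kernels (Theorem 1).
- For Gaussian noise we determine the worst-case relative gap, up to a constant in every dimension $K\ge2$ and up to a logarithm for $K=1$ (Theorems 2 and 3). This is the main result.
- We obtain nearly matching upper and lower bounds on the sample complexity of learning a strategy. Neither depends on the horizon (Theorem 4).

**Related Work.** *Finite abstractions* of continuous processes have error bounds that are linear in the horizon [1,5] or polynomial in the effective horizon of a discount factor [4]. Unbounded horizons are handled by truncation under absorption or Lyapunov conditions [13,14]. In the example, the truncation time is exponential in $1/r^2$. Converging bounds for unbounded reachability under an absorption assumption are given in [7]. The recent convergence results of [6] concern finite horizons. Time-uniform guarantees are known for incrementally stable systems [15], a class that excludes drifts with several attractors.

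*Entrywise perturbation bounds* are the closest precedent for our results. If each transition probability of an $n$-state chain changes by a factor $1\pm\eta$, its stationary distribution changes by a factor $(1\pm\eta)^{O(n)}$ [11]. There are analogues for stochastic games [3,12]. For a grid of width $\delta$, however, $n\eta$ is of order $\delta^{1-K}$, so these bounds do not vanish under refinement. Our bounds contain no term that grows with the number of regions.

*Horizon-free reinforcement learning* for finite MDPs [9] counts episodes, so the number of transitions still grows with the horizon. For uncontrolled maps with Gaussian noise, invariant measures can be computed from high-order expansions when the map is available to high precision [2].

We know of no earlier abstraction bound for general drifts that is both independent of the horizon and polynomial in $1/r$. We do not address the conjecture of [8] in its full generality. Its hypotheses allow bounded noise, for which no guarantee of our kind exists (Example 1).

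## 2 Euclidean MDP and Imprecise MDP

An EMDP consists of a compact state space $\mathcal S\subset\mathbb R^K$, an absorbing Borel goal set $\mathcal G$, a finite action set $Act$, transition kernels $T(s,a,\cdot)$, and bounded Borel costs $\mathcal C(s,a)\ge0$ that vanish on $\mathcal G$. We write $\mu(V)$ for $\int V\,d\mu$. Value iteration is defined by
$$L^0=0,\qquad L^{N+1}(s)=\min_a\big(\mathcal C(s,a)+T(s,a,\cdot)(L^N)\big).$$
Thus $L^N$ is the optimal expected cost of the first $N$ steps, and $L^\infty=\sup_NL^N$ is the optimal total cost [8, Theorem 1].

Let $\mathcal A$ be a finite Borel partition of $\mathcal S$ such that $\mathcal G$ is a union of regions. Functions on $\mathcal A$ are identified with step functions on $\mathcal S$. Let $\mathcal V$ be the set of functions $\mathcal A\to[0,\infty)$ that vanish on $\mathcal G$.

**Definition 1 (Induced IMDP, interval relaxation).** For $\nu\in\mathcal A$, let $\mathcal C^{\min}(\nu,a)$ and $\mathcal C^{\max}(\nu,a)$ be the infimum and supremum of $\mathcal C(\cdot,a)$ on $\nu$. In the *induced IMDP* of [8], $T^*(\nu,a)$ is the closure of the set of marginals on $\mathcal A$ of the measures $T(s,a,\cdot)$ with $s\in\nu$. In its *interval relaxation*, $T^*(\nu,a)$ is the larger set of all distributions $p$ on $\mathcal A$ with
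$$\inf_{s\in\nu}T(s,a,\nu')\le p(\nu')\le\sup_{s\in\nu}T(s,a,\nu')\qquad(\nu'\in\mathcal A).$$

For $\mathrm{opt}\in\{\min,\max\}$ put $L^{\mathrm{opt},0}=0$ and
$$L^{\mathrm{opt},N+1}(\nu)=\min_a\Big(\mathcal C^{\mathrm{opt}}(\nu,a)+\operatorname*{opt}_{p\in T^*(\nu,a)}p(L^{\mathrm{opt},N})\Big).\tag{1}$$
These functions belong to $\mathcal V$ and increase with $N$. Their limits $L^{\mathrm{opt},\infty}$ are the lower and upper expected costs of [8, Theorem 2]. By induction,
$$L^{\min,N}\le L^N\le L^{\max,N}\qquad(N\le\infty).\tag{2}$$
This holds for every EMDP whose costs and marginals lie in the given ranges.

The upper bound comes with a strategy whose true cost does not exceed it. We call it the *upper strategy*. For finite $N$ it plays the minimizers in (1). For $N=\infty$ it plays in each region an action $a$ that is a minimizer for infinitely many $N$. Monotone convergence then gives $L^{\max,\infty}(s)\ge\mathcal C(s,a)+T(s,a,\cdot)(L^{\max,\infty})$, and iterating this inequality bounds the cost of the strategy.

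Throughout, $\chi\ge1$ is a number with $\mathcal C^{\max}\le\chi\,\mathcal C^{\min}$. If costs are constant on regions, we take $\chi=1$.

## 3 Approximation over Arbitrary Horizons

The convergence proof in [8] shows that any two adversaries induce similar distributions on runs of length $N$. This cannot hold uniformly in $N$: two adversaries that always use different distributions are eventually told apart by observed frequencies. We therefore compare value functions directly. All proofs are in the appendices.

### 3.1 A Comparison Principle

**Definition 2 (Compensator).** A *$\kappa$-compensator* for an IMDP assigns to each $V\in\mathcal V$ a concave function $\Phi_V:[0,\infty)\to[0,\infty)$ such that:

- (a) $\Phi_V(0)=0$, and all difference quotients of $\Phi_V$ lie in $[1,\kappa]$;
- (b) $V\le V'$ implies $\Phi_V\le\Phi_{V'}$;
- (c) $p(\Phi_V\circ V)\le\Phi_V(p'(V))$ whenever $p,p'\in T^*(\nu,a)$ for a non-goal region $\nu$ and an action $a$.

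By (c), the gain from Jensen's inequality pays for replacing the best transition by the worst. By (b), this payment can be carried from one iteration to the next without being compounded.

**Proposition 1.** If an IMDP has a $\kappa$-compensator, then $L^{\max,N}\le\chi\kappa\,L^{\min,N}$ for all $N\le\infty$. The same holds if, in any set of regions, $\min_a$ in (1) is replaced by $\max_a$ or by a fixed weighted average over the actions.

By the last sentence, the upper bounds below also cover reward maximization, turn-based games, and the evaluation of any stationary strategy defined on the partition.

We build compensators from the functions $\min(v,m)$. For a probability measure $\mu$, the Jensen gap of this function is
$$\ell_\mu(V,m):=\min\{\mu(V),m\}-\mu(\min\{V,m\})=\min\big\{\mu((V-m)^+),\ \mu((V-m)^-)\big\}.\tag{3}$$
Up to normalization, this is the expected increment of local time at $m$ in the discrete Tanaka formula. A *level* is an order-preserving map $V\mapsto m(V)\in[0,\infty)$.

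**Lemma 1.** Let $m_i$ be finitely many levels with weights $w_i\ge0$, where $w=\sum_iw_i<1$. Put $\kappa=1/(1-w)$ and
$$\Phi_V(v)=v+\kappa\sum_iw_i\min\{v,m_i(V)\}.$$
Then $\Phi_V$ is concave and satisfies (a) and (b). Moreover, let $\mathcal T$ be a set of distributions on $\mathcal A$, and suppose that there is a distribution $p_0$ with
$$2\sum_{\nu'\in\mathcal A}|p(\nu')-p_0(\nu')|\,|V(\nu')-p_0(V)|\le\sum_iw_i\,\ell_{p_0}(V,m_i(V))\tag{4}$$
for all $p\in\mathcal T$ and $V\in\mathcal V$. Then the inequality in (c) holds for all $p,p'\in\mathcal T$.

The adversary can gain only when the value fluctuates. Condition (4) asks that every fluctuation cross one of a few levels. For the following theorem, one level per class of comparable transitions is enough.

**Theorem 1.** Suppose that there are probability measures $\mu_1,\dots,\mu_n$ such that for each $s\notin\mathcal G$ and each $a$, some $i$ satisfies $\frac12\mu_i\le T(s,a,\cdot)\le2\mu_i$. Suppose also that $T(s,a,\cdot)\le(1+\eta)T(s',a,\cdot)$ whenever $s,s'$ lie in the same non-goal region. If $32n\eta<1$, then both the induced IMDP and its interval relaxation satisfy
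$$L^{\max,N}\le\frac{\chi}{1-32n\eta}\,L^{\min,N}\qquad(N\le\infty).$$

For instance, let $\mathcal S\subseteq[-D,D]^K$. Suppose that the non-goal states form a bounded number of pieces, on each of which $T(s,a,\cdot)\le e^{\lambda|s-s'|}T(s',a,\cdot)$. Then we can take $n=O_K(|Act|(1+\lambda D)^K)$. For a refinement of the pieces into regions of diameter at most $\delta$, we can take $\eta=e^{\lambda\delta}-1$. This covers Lipschitz drifts with additive Laplace, logistic or Student noise.

### 3.2 Gaussian Noise

From now on, $W$ is a standard Gaussian vector in $\mathbb R^K$.

**Definition 3 (Gaussian EMDP).** Let $\mathcal S\subseteq Q=[-D,D]^K$ and $r>0$, with $R:=D/r\ge2$. A *Gaussian EMDP* has states $g\in\mathcal G$ and $s_{\rm out}\in\mathcal S$, a Borel *drift* $f:\mathcal S\times Act\to Q$, and a *continuation probability* $\beta(s,a)\in[0,1]$ that vanishes on $\mathcal G$. With probability $1-\beta(s,a)$, the successor of $s$ under $a$ is $g$. Otherwise it is $f(s,a)+rW$ if this point lies in $\mathcal S$, and $s_{\rm out}$ if it does not.

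A failure area is modeled by $\beta=0$ and a penalty cost, and discounting by a constant $\beta<1$. Safety and reach-avoid probabilities, expected exit times and discounted costs are therefore all included. We consider partitions on whose regions each $\beta(\cdot,a)$ is constant, and put
$$\omega=\max_{\nu,a}\operatorname{diam}f(\nu,a),\qquad\Lambda=\begin{cases}R^K&\text{if }K\ge2,\\R\log R&\text{if }K=1.\end{cases}$$

**Theorem 2.** There is a constant $C_K$, depending only on $K$, with the following property. For every Gaussian EMDP and every partition with $C_K\Lambda\omega<r$, both the induced IMDP and its interval relaxation satisfy
$$L^{\max,N}\le\frac{\chi}{1-C_K\Lambda\,\omega/r}\;L^{\min,N}\qquad\text{for all }N\le\infty.$$
The same holds if each set $f(\nu,a)$ is replaced by any nonempty subset of $Q$ of diameter at most $\omega$.

The bound does not depend on the horizon, the discount factor, the number of actions, or the shape of the goal and failure areas. Dividing by $N$ gives the same guarantee for long-run average costs. If $K\ge2$, $\chi=1$ and $f$ is $\lambda$-Lipschitz on regions, then relative error $\varepsilon\le1$ is achieved at a granularity of order
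$$\frac{\varepsilon\,r^{K+1}}{\lambda D^K}.$$

One level per cube of side $r$ would account for the factor $R^K$ if only typical noise values mattered. But the value may be determined by rare jumps of length $\rho r$ with $\rho$ as large as $R$. Such jumps are $\rho$ times more sensitive to the drift. Appendix A shows that they can be handled by three levels of weight $O_K(\rho)$ per cube of side proportional to $\rho r$. The total weight is then of order $\sum_\rho\rho(R/\rho)^K$, where $\rho$ ranges over a geometric sequence. This sum is of order $\Lambda$.

## 4 Examples and Learning

### 4.1 Limits of the Approximation

Some assumption on the noise is necessary.

**Example 1.** Let $\mathcal S=[-1,1]\cup\{2,3\}$ and $\mathcal G=\{3\}$. State $2$ has cost $1$ and leads to $3$. From $s\in[-1,1]$ the process moves at no cost to $\operatorname{dist}(s,\frac1k\mathbb Z)+U$, where $U$ is uniform on $[-1,1]$. If this point exceeds $1$, it moves to state $2$ instead. Partition $[-1,1]$ into intervals of length $1/k$, so that $\omega=1/(2k)$. A cooperative adversary keeps the process in $[-1,1]$ forever, while a hostile one makes it leave almost surely. On $[-1,1]$ we thus have $L^{\min,\infty}=0$ and $L^{\max,\infty}=1$ for every $k$.

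We next show that Theorem 2 is sharp. Normalize $r=1$, let $R$ be an integer, and divide $\mathcal S=[-R,R]^K$ into unit lattice cubes, called *tiles*. A Gaussian EMDP on $\mathcal S$ is *tiled* if $\mathcal G$ is a union of tiles and $\beta(\cdot,a)$ and $\mathcal C(\cdot,a)$ are constant on tiles. The partition $\mathcal A_k$ cuts each tile into $k^K$ equal cubes. It has $\chi=1$.

**Theorem 3.** For each $K$ there are $c_K>0$ and $R_0$ such that the following holds for all $R\ge R_0$, $k\ge1$ and $0<\omega\le R^{-K}$. There is a tiled EMDP with one action, whose drift is $2k\omega$-Lipschitz on tiles and varies by at most $\omega$ on each region of $\mathcal A_k$, such that at some state the induced IMDP has
$$L^{\max,\infty}\ge(1+c_KR^K\omega)\,L^{\min,\infty}>0.$$

The proof exhibits two drifts within distance $\omega$ of each other whose true costs differ by this factor. Hence no method that knows the drift only to accuracy $\omega$ can avoid the gap.

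### 4.2 Sample Complexity of Learned Strategies

Consider tiled EMDPs in which each $f(\cdot,a)$ is $\lambda$-Lipschitz on every tile, where $\lambda\ge1$. The learner knows everything except $f$. It may adaptively query pairs $(s,a)$, and each query returns an independent sample of $f(s,a)+W$. Put
$$M=(\lambda R)^K(\Lambda/\varepsilon)^{K+2}.$$

**Theorem 4.**

1. Let $\varepsilon,\alpha\in(0,\frac12]$. From $O_K\big(|Act|\,M\log(|Act|\,M/\alpha)\big)$ queries one can construct an IMDP such that, with probability at least $1-\alpha$,
$$L^{\min,N}\le L^N\le L^{\max,N}\le(1+\varepsilon)L^{\min,N}$$
at all states and for all $N\le\infty$. On this event, the cost of the upper strategy is at most $(1+\varepsilon)L^N$.
2. Let $|Act|=2$, $R\ge R_0$ and $\varepsilon\le\varepsilon_0(K)$. Suppose that on every such EMDP a learner outputs, with probability at least $\frac12$, a stationary strategy whose total cost from a given state $s_0$ is at most $(1+\varepsilon)L^\infty(s_0)$. Then its query budget is $\Omega_K\big((\lambda R)^K(R^K/\varepsilon)^{K+2}\big)$.

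The learner in part 2 may output any randomized Borel strategy. For $K\ge2$ and two actions, learning on a uniform partition is therefore optimal up to a logarithmic factor, and it also supplies bounds that certify the result.

## 5 Conclusion

Under Gaussian or log-Lipschitz noise, the relative error of an IMDP abstraction does not grow with the horizon beyond a polynomial in the size of the state space, measured in units of the noise. For Gaussian noise in dimension $K\ge2$ the right quantity is the volume $(D/r)^K$. In fixed dimension, undiscounted problems with Lipschitz drift thus have certified approximations of polynomial size, even when runs are exponentially long.

Our constants grow exponentially with $K$ and have not been optimized. A factor $\log R$ separates the upper and lower bounds on the gap for $K=1$. The drifts in our lower bounds are discontinuous across tiles, and we have not determined the exact order for drifts with a bounded global Lipschitz constant.

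## A A Gaussian Inequality

Let $Q=[-R,R]^K$ with $R\ge2$, and let $\gamma_z$ be the law of $z+W$. We use two tail bounds, valid for $\rho>0$ and $b\ge1$:
$$P(|W|>\rho)\le2^{K/2}e^{-\rho^2/4},\qquad P(|W|>b\rho)\le b^Ke^{-(b^2-1)\rho^2/2}P(|W|>\rho).\tag{5}$$
The first is Markov's inequality for $e^{|W|^2/4}$. The second follows by substituting $x=bx'$ in the Gaussian integral.

**Lemma 2.** On the set of bounded Borel functions $V:\mathbb R^K\to[0,\infty)$ that are constant outside $Q$, there are finitely many levels $m_i$, with fixed weights $u_i$ of total $O_K(\Lambda)$, such that for all such $V$ and all $z\in Q$,
$$\mathbb E\big[\,|V(z+W)-\gamma_z(V)|\,(1+|W|)\big]\le\sum_iu_i\,\ell_{\gamma_z}(V,m_i(V)).$$

*Proof.* **Step 1: the levels.** Put $\rho_j=8^j\sqrt K$ and $H_j=e^{\rho_j^2/20}$. Let $J\ge1$ be least with $8^J\ge2R$, so that $8^J\le16R$. For $0\le j\le J$, choose a grid $Y_j\subset Q$ of at most $(216R/8^j)^K$ points such that every point of $Q$ is within $\rho_j/200$ of $Y_j$.

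For $y\in Y_j$, let $\zeta$ be the restriction of $\gamma_y$ to the closed ball $B(y,9\rho_j)$. Its mass is at least $\frac12$. For $\theta\in\{1,\,2H_j^2,\,(2H_j^2)^{-1}\}$, let $m_{j,y,\theta}(V)$ be the zero of
$$F_\theta(m)=\theta\,\zeta((V-m)^+)-\zeta((V-m)^-).$$
This is an expectile in the sense of [10]. The function $F_\theta$ is continuous, satisfies $F_\theta(0)\ge0$, and decreases at rate at least $\frac12\min(\theta,1)$. It is nondecreasing in $V$. Hence its zero is unique, nonnegative and nondecreasing in $V$.

Give this level the weight $108e^{K/10}\rho_j$. The total weight is
$$O_K\Big(R^K\sum_{j=0}^J8^{j(1-K)}\Big)=O_K(\Lambda).$$

**Step 2: reduction to dominant scales.** Fix $V$ and $z$. Write $h=\gamma_z(V)$, $X=V(z+W)-h$ and $\ell(m)=\ell_{\gamma_z}(V,m)$. Put
$$t_0=\mathbb E|X|,\qquad t_j=\mathbb E\big[|X|;\,|W|>\rho_j\big]\quad(j\ge1).$$
We may assume $t_0>0$. Since $1+\rho_{j+1}\le9\rho_j$, splitting into shells gives
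$$\mathbb E[|X|(1+|W|)]\le9\sum_{j\ge0}\rho_jt_j.$$

Call $j$ *significant* if $t_j\ge64^{-j}t_0$, and *dominant* if in addition $t_{j+1}\le t_j/4$. If $j>J$, then $\rho_{j-1}\ge\operatorname{diam}Q$, so $X$ is constant on $\{|W|>\rho_{j-1}\}$. By (5),
$$t_j\le8^Ke^{-63\rho_{j-1}^2/2}\,t_{j-1}<64^{-j}t_0.$$
Thus all significant indices are at most $J$.

The index $0$ is significant, and the insignificant indices contribute at most $\rho_0t_0/7$ to $\sum_j\rho_jt_j$. If $j$ is significant but not dominant, then $j+1$ is significant and $\rho_{j+1}t_{j+1}\ge2\rho_jt_j$. The sum over significant indices is therefore at most twice the sum over dominant ones. As $2\cdot\frac87\le3$,
$$\mathbb E[|X|(1+|W|)]\le27\sum_{j\text{ dominant}}\rho_jt_j.\tag{6}$$

Fix a dominant $j$, and a point $y\in Y_j$ with $|y-z|\le\rho_j/200$. By (6) and the choice of weights, it remains to show that
$$\sum_\theta\ell(m_{j,y,\theta}(V))\ge\frac{t_j}{4e^{K/10}}.\tag{7}$$

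**Step 3: comparison with the grid point.** Write $\rho=\rho_j$ and $H=H_j$. For $x\in B(y,9\rho)$,
$$\tfrac12\big||x-z|^2-|x-y|^2\big|\le|y-z|\big(|x-y|+\tfrac12|y-z|\big)\le\rho^2/20.$$
So on this ball, which contains $B(z,8\rho)$, the densities of $\gamma_y$ and $\gamma_z$ differ by a factor of at most $H$. We have $\mathbb EX^+=\mathbb EX^-=t_0/2$, and dominance gives $t_{j+1}\le t_0/4$. Hence the numbers $b_\pm=\zeta((V-h)^\pm)$ satisfy
$$\frac{t_0}{4H}\le b_\pm\le\frac{Ht_0}2.\tag{8}$$

**Step 4: the case $j=0$.** Let $m$ be the level with $\theta=1$. Then $\zeta((V-m)^+)=\zeta((V-m)^-)$. This common value is at least $b_+$ if $m\le h$, and at least $b_-$ if $m\ge h$. Since $\gamma_z\ge\zeta/H$, (3) and (8) give $\ell(m)\ge t_0/(4H^2)$. This proves (7), because $H_0^2=e^{K/10}$.

**Step 5: the case $j\ge1$.** Let $m_+$ and $m_-$ be the levels with $\theta=2H^2$ and $\theta=(2H^2)^{-1}$. By (8),
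$$0\le F_{2H^2}(h)=2H^2b_+-b_-\le H^3t_0.$$
As $F_{2H^2}$ decreases at rate at least $\frac12$, we obtain $0\le m_+-h\le2H^3t_0$. The same argument applied to $2H^2F_{1/(2H^2)}$ gives $0\le h-m_-\le2H^3t_0$. Therefore
$$\begin{aligned}\ell(m_+)+\ell(m_-)&=\gamma_z((V-m_+)^+)+\gamma_z((V-m_-)^-)\\&\ge\mathbb E(|X|-2H^3t_0)^+\\&\ge t_j-2H^3t_0\,P(|W|>\rho).\end{aligned}$$
By (5), for all $j,K\ge1$,
$$2H^3P(|W|>\rho)\le2^{1+K/2}e^{-64^jK/10}\le\tfrac12\,64^{-j}.$$
Since $j$ is significant, $\ell(m_+)+\ell(m_-)\ge t_j/2$. This proves (7). ∎

## B Proofs

**Proof of Proposition 1.** Write $V_N=L^{\min,N}$, $U_N=L^{\max,N}$ and $\Phi_N=\Phi_{V_N}$. We show by induction that $U_N\le\chi\,\Phi_N\circ V_N$. Both sides vanish for $N=0$, and they always vanish on goal regions.

Fix a non-goal region $\nu$ and an action $a$. Put $c=\mathcal C^{\min}(\nu,a)$ and $h=\min_{p'\in T^*(\nu,a)}p'(V_N)$. For each $p\in T^*(\nu,a)$, the induction hypothesis, (c) and (a) give
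$$\mathcal C^{\max}(\nu,a)+p(U_N)\le\chi\big(c+\Phi_N(h)\big)\le\chi\,\Phi_N(c+h).$$
Now take the minimum, the maximum or the prescribed average over $a$. Since $\Phi_N$ is increasing and concave, in each case
$$U_{N+1}(\nu)\le\chi\,\Phi_N(V_{N+1}(\nu)).$$
As $V_N\le V_{N+1}$, property (b) allows us to replace $\Phi_N$ by $\Phi_{N+1}$. This completes the induction.

Finally, $\Phi_N(v)\le\kappa v$ by (a). The case $N=\infty$ follows by taking limits. ∎

**Proof of Lemma 1.** The function $\Phi=\Phi_V$ is concave and vanishes at $0$. Its slopes lie between $1$ and $1+\kappa w=\kappa$. Property (b) holds because levels preserve order.

Let $h=p_0(V)$, and let $\Gamma$ be the right side of (4). By (3),
$$p_0(\Phi\circ V)=\Phi(h)-\kappa\Gamma.$$
For $p,p'\in\mathcal T$, condition (4) gives
$$p(\Phi\circ V)-p_0(\Phi\circ V)=\sum_{\nu'}(p-p_0)(\nu')\big(\Phi(V(\nu'))-\Phi(h)\big)\le\kappa\Gamma/2$$
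and
$$\Phi(h)-\Phi(p'(V))\le\kappa\Big|\sum_{\nu'}(p'-p_0)(\nu')\,(V(\nu')-h)\Big|\le\kappa\Gamma/2.$$
Adding the three relations yields $p(\Phi\circ V)\le\Phi(p'(V))$. ∎

**Proof of Theorem 1.** Use the levels $m_i(V)=\mu_i(V)$, each with weight $32\eta$. Given a non-goal region $\nu$ and an action $a$, pick $s\in\nu$. Let $\mu=T(s,a,\cdot)$, let $p_0$ be its marginal, and choose $i$ with $\frac12\mu_i\le\mu\le2\mu_i$.

For $m=\mu_i(V)$, both $\mu_i((V-m)^+)$ and $\mu_i((V-m)^-)$ equal $\frac12\mu_i(|V-m|)$. Hence
$$\ell_{p_0}(V,m)\ge\tfrac14\mu_i(|V-m|)\ge\tfrac18\mu(|V-m|)\ge\tfrac1{16}\mu(|V-\mu(V)|).$$
Every $p$ in the interval relaxation satisfies $|p-p_0|\le\eta p_0$, so (4) holds. Lemma 1 and Proposition 1 finish the proof. ∎

**Proof of Theorem 2.** Rescale so that $r=1$, and put $d=\operatorname{diam}Q=2R\sqrt K$. Taking $C_K$ large ensures that $\omega(1+d)\le1$. Extend the partition to $\mathbb R^K$ by adding $\mathbb R^K\setminus\mathcal S$ to the region of $s_{\rm out}$. Each $V\in\mathcal V$ then becomes a function on $\mathbb R^K$ that is constant outside $Q$, so Lemma 2 provides levels on $\mathcal V$.

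Fix $\nu$ and $a$, and let $Z\subseteq Q$ be the corresponding set of means. Let $\mathcal T$ be the set of distributions $p$ on $\mathcal A$ with
$$\inf_{z\in Z}\gamma_z(\nu')\le p(\nu')\le\sup_{z\in Z}\gamma_z(\nu')\qquad(\nu'\in\mathcal A).$$
Pick $z\in Z$, and let $p_0$ be the marginal of $\gamma_z$. For $|u|\le\omega$, the likelihood ratio of $\gamma_{z+u}$ to $\gamma_z$ at $z+W$ satisfies
$$\big|e^{u\cdot W-|u|^2/2}-1\big|\le\omega\,\xi(W),\qquad\text{where }\xi(W)=(1+|W|)e^{\omega(1+|W|)}.$$
Thus $|p(\nu')-p_0(\nu')|\le\omega\,\mathbb E[\xi(W);\,z+W\in\nu']$ for all $p\in\mathcal T$. With $X=V(z+W)-\gamma_z(V)$, it follows that
$$\sum_{\nu'}|p(\nu')-p_0(\nu')|\,|V(\nu')-p_0(V)|\le\omega\,\mathbb E[|X|\xi(W)].\tag{9}$$

On $\{|W|\le d\}$ we have $\xi(W)\le e(1+|W|)$. On $\{|W|>d\}$ the variable $X$ is constant. Splitting this event into the shells $2^jd<|W|\le2^{j+1}d$ and using (5), we get
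$$\mathbb E[\xi(W);|W|>d]\le(1+d)P(|W|>d)\sum_{j\ge0}2^{j+1}e^{2^{j+1}}2^{jK}e^{-(4^j-1)d^2/2}.$$
The series is $O_K(1)$ because $d\ge1$. Hence the right side of (9) is at most $C'_K\,\omega\,\mathbb E[|X|(1+|W|)]$ for a constant $C'_K$.

By Lemma 2, condition (4) holds with the weights $w_i=2C'_K\omega u_i$. These do not depend on $\nu$ or $a$, and their sum is at most $C_K\Lambda\omega<1$ for suitable $C_K$. Let $\Phi_V$ be given by Lemma 1.

Every element of $T^*(\nu,a)$ has the form $\beta p+(1-\beta)\delta_g$, where $p\in\mathcal T$ and $\delta_g$ is the unit mass on the region of $g$. Since $V(g)=0$, $\Phi_V(0)=0$ and $\Phi_V$ is concave, property (c) follows from
$$\beta\,p(\Phi_V\circ V)\le\beta\,\Phi_V(p'(V))\le\Phi_V(\beta\,p'(V)).$$
Proposition 1 now gives the theorem. ∎

### A random walk with order $R^K$ positions

Both lower bounds embed a one-dimensional random walk in the cube. Its positions are arranged hierarchically, so that long jumps of the walk require large noise values. Let $A\ge2K$ be a large integer depending only on $K$, and let $\mathbf e$ be the first unit vector.

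*Sites.* Let $p$ be maximal with $A2^{p+2}\le R$, and put $n=2^{Kp}$. For $R\ge R_0$ we have $n\ge4$ and
$$(R/8A)^K\le n\le(R/4)^K.$$
For $1\le i\le n$, write $i-1$ in base $2^K$ and identify its digits with vectors $d_0,\dots,d_{p-1}\in\{0,1\}^K$. Define
$$z_i=A\sum_{l<p}(2^{l+1}-1)\,d_l\ \in\ \mathbb Z^K\cap[0,R/2]^K.$$
Suppose that $l$ is the highest position at which the digits for $i$ and $j$ differ. Then $|i-j|<2^{K(l+1)}$, and
$$|z_i-z_j|\ge A\Big(2^{l+1}-1-\sum_{l'<l}(2^{l'+1}-1)\Big)=A(l+1).$$
Consequently, for $i\ne j$,
$$|z_i-z_j|\ge A\qquad\text{and}\qquad|i-j|\le2^{|z_i-z_j|/2}.\tag{10}$$

*Labels.* For a tile with center $\hat x$, choose a nearest site $z_j$. Label the points of the tile by $\iota=j+1$ if $(\hat x-z_j)\cdot\mathbf e>0$, and by $\iota=j-1$ otherwise. Outside $\mathcal S$ put $\iota=0$.

For almost every $x$ with $|x-z_i|<A/2-\sqrt K$, we have $\iota(x)-i=\operatorname{sgn}((x-z_i)\cdot\mathbf e)$. Moreover, for all $x$,
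$$|\iota(x)-i|=O_K\big(e^{|x-z_i|}\big),\tag{11}$$
uniformly in $A$, $R$ and $i$. Inside $\mathcal S$ this follows from (10), since the chosen site satisfies $|z_j-z_i|\le2|\hat x-z_i|$. Outside $\mathcal S$ it follows from $i\le n\le|x-z_i|^K$.

*Increments.* Let $\Delta=\iota(z_i+t\mathbf e+W)-i$, and let $\Psi$ be the standard normal distribution function. By (11) and dominated convergence, as $A\to\infty$,
$$\mathbb E\Delta\to2\Psi(t)-1,\qquad\frac d{dt}\mathbb E\Delta=\mathbb E[\Delta W_1]\to2\Psi'(t),\qquad\mathbb E\Delta^2\to1,\qquad P(\Delta=1)\to\Psi(t).$$
The convergence is uniform in $R$, $i$ and $|t|\le\frac12$. On this range, $2\Psi'(t)\in[0.7,0.8]$ and $\Psi(t)>0.3$.

Fix $A$ large. Then $\mathbb E\Delta$ has a zero $t_i\in[-\frac14,\frac14]$. Put $y_i=z_i+t_i\mathbf e$. For $0\le t\le\frac14$, the increment $\Delta=\iota(y_i+t\mathbf e+W)-i$ satisfies
$$t/2\le\mathbb E\Delta\le t,\qquad\mathbb E\Delta^2\le2,\qquad P(\Delta=1)\ge\tfrac14.\tag{12}$$

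*The process.* The tiles with label $0$ form $\mathcal G$, and $s_{\rm out}=g$. Tiles with label $n+1$ have cost $1$ and $\beta=0$. On both kinds of tile we put $f=0$. All other tiles are *running*, with cost $0$ and $\beta=1$. A step from a running state with label $i$ uses the mean $y_i+t\mathbf e$, where the *shift* $t\in[0,1/n]$ may depend on the state and the action. The initial state $s_0$ has label $n/2$.

**Lemma 3.** Fix any strategy. Let $v_i$ be the expected number of visits to label $i$, and let $\Sigma$ be the expected sum of all shifts. Let $E$ be the expected total cost, and put $E_0=n/(2n+2)$. Then
$$v_i\le4n\quad(1\le i\le n),\qquad\sum_{i=1}^nv_i\ge\frac{n^2}{12},\qquad1+\frac\Sigma n\le\frac E{E_0}\le1+\frac{2\Sigma}n.$$

*Proof.* Let $I$ be the label process, stopped at $0$ or $n+1$. By (12) it is a bounded submartingale. So is $(I-i)^+$, which is at most $n$ and gains at least $\frac14$ in expectation at each visit to $i$. Hence $v_i\le4n$, and the stopping time has finite mean.

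The process $I(n+1-I)$ starts above $n^2/4$ and ends at $0$. Its expected increment from label $i$ is $(n+1-2i)\mathbb E\Delta-\mathbb E\Delta^2\ge-3$. Hence $3\sum_iv_i\ge n^2/4$.

Finally, $(n+1)E$ is the expected final label. By (12), it lies between $n/2+\Sigma/2$ and $n/2+\Sigma$. ∎

In the next two proofs we use the function $u(x)=2k\omega\operatorname{dist}(x,\partial b)$, where $b$ is the cube of $\mathcal A_k$ containing $x$. It is $2k\omega$-Lipschitz. Taking cubes to contain their lower faces, its range on each cube is $[0,\omega]$.

**Proof of Theorem 3.** Use the shift $u(x)$, which is allowed because $\omega\le R^{-K}\le1/n$. The two processes with constant shifts $0$ and $\omega$ have all their marginals in the sets $T^*(\nu,a)$ of the induced IMDP. By (2), both of their costs lie between $L^{\min,\infty}(s_0)$ and $L^{\max,\infty}(s_0)$.

By Lemma 3, the first cost is $E_0$ and the second is at least $E_0(1+n\omega/12)$. Since $n\ge(R/8A)^K$, this gives the claimed ratio. The lower bound is positive because every allowed transition from the region of $s_0$ reaches label $n+1$ with probability bounded away from zero. ∎

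**Proof of Theorem 4.** *Part 1.* Put $\omega=\varepsilon/(8C_K\Lambda)$ and $k=\lceil\sqrt K\lambda/\omega\rceil$. On each of the $(2Rk)^K$ regions of $\mathcal A_k$, the drift varies by at most $\omega$.

For each action, query the center of each region $O_K(\omega^{-2}\log(|Act||\mathcal A_k|/\alpha))$ times, and project the sample mean onto $Q$. The total number of queries is as claimed. By (5) and a union bound, with probability at least $1-\alpha$ all estimates are within $\omega$ of the true means at the centers.

Let the IMDP allow all means in $Q$ within $2\omega$ of the estimate. On the event above these sets contain $f(\nu,a)$, so (2) and the guarantee for the upper strategy hold. The sets have diameter at most $4\omega$. Theorem 2 therefore bounds the ratio of the upper to the lower bound by $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

*Part 2.* We combine Lemma 3 with a standard relative entropy argument.

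**Step 1: the instances.** Let $B=B(K)\ge1$ be a constant fixed below, and assume $\varepsilon\le1/(2000B)$. Put $k=\lceil\lambda n/(2B\varepsilon)\rceil$ and $\omega=\lambda/(2k)$. Then
$$k\ge4000,\qquad\frac{B\varepsilon}{2n}\le\omega\le\frac{B\varepsilon}n\le\frac1n.$$
For each cube $b\in\mathcal A_k$, choose one of the two actions as *correct*, independently and uniformly. The correct action has shift $0$, and the other has shift $u(x)$. Since $u$ vanishes on cube boundaries, the drift is $\lambda$-Lipschitz on tiles. By Lemma 3 the optimal cost is $E_0$, and a successful strategy has $\Sigma\le\varepsilon n$.

**Step 2: a successful strategy identifies many actions.** For each $i$, fix a running tile $P_i$ that has $z_i$ as a vertex. These tiles are distinct. Given the output strategy, let $q_b$ be the $u$-weighted average over $b$ of the probability of playing the wrong action. Let $\bar q_i$ be the mean of $q_b$ over the $k^K$ cubes of $P_i$.

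After each visit to label $i$, the density of the next state on $P_i$ is bounded below by a constant depending only on $K$. The mean of $u$ on a cube is $\omega/(K+1)$. Hence
$$\Sigma\ge c_1\omega\sum_iv_i\bar q_i$$
for some $c_1=c_1(K)\in(0,1]$. Take $B=192/c_1$. Success then implies $\sum_iv_i\bar q_i\le n^2/96$.

The indices with $\bar q_i>\frac14$ thus account for at most $n^2/24$ expected visits. By Lemma 3, the remaining indices account for at least $n^2/24$, and each accounts for at most $4n$. So success implies the event $\mathcal E$ that $\bar q_i\le\frac14$ for at least $n/96$ indices.

**Step 3: counting information.** Let $\mathbb P$ be the joint law of the correct actions, the learner's randomness and its observations. Let $\mathbb P'$ be the corresponding law when all queries are answered with shift $0$. Each query contributes at most $\omega^2/2$ to the relative entropy. With a budget of $M'$ queries, the chain rule gives
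$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le M'\omega^2/2.$$

Under $\mathbb P'$ the output is independent of the correct actions. Given the output, the $q_b$ are therefore independent, lie in $[0,1]$, and have mean $\frac12$. By Hoeffding's inequality, each event $\bar q_i\le\frac14$ has conditional probability at most $e^{-k^K/8}$. These events are conditionally independent, so a union bound over sets of indices gives
$$\mathbb P'(\mathcal E)\le2^ne^{-nk^K/768}\le e^{-nk^K/1000}.$$

Since $\mathbb P(\mathcal E)\ge\frac12$, the data processing inequality yields
$$\frac{M'\omega^2}2\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2\ge\frac{nk^K}{4000}.$$
Substituting $k\ge\lambda n/(2B\varepsilon)$, $\omega\le B\varepsilon/n$ and $n\ge(R/8A)^K$ gives
$$M'=\Omega_K\big((\lambda R)^K(R^K/\varepsilon)^{K+2}\big).\qquad∎$$
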